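# Sharp error estimates for semi-Lagrangian schemes in stochastic control with maximum cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-Lagrangian scheme for finite horizon stochastic control with a running maximum cost. The coefficients are bounded, Lipschitz in space and $\frac12$-Hölder in time, the costs are Lipschitz, and the diffusion may degenerate. We prove the error bound $C(h^{4/9}+|\Delta x|/\sqrt h+\Delta y)$, improving the bound $C(h^{1/4}+|(\Delta x,\Delta y)|/h)$ of Bokanowski, Picarelli and Zidani. If the noise has at least two components, the order $h^{4/9}$ is attained by a single problem in a large fixed dimension. For a quadrature rule of degree $m\ge2$ the exponent $4/9$ becomes $(m-1)/(2m-2+2^{2-m})$. It is sharp in the same sense whenever the rule fails on a harmonic polynomial of degree $m+1$.

**Keywords:** Hamilton-Jacobi-Bellman equations, maximum cost, semi-Lagrangian schemes, optimal error estimates.

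## 1. Introduction

Given a control $u\in\mathcal U$, let $X^u_{t,x}$ solve
$$dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,d\mathcal B(s),\qquad X(t)=x\in\mathbb R^d. \tag{1.1}$$
Our subject is the numerical approximation of
$$\vartheta(t,x,y):=\inf_{u\in\mathcal U}\mathbb E\Big[\psi\Big(X^u_{t,x}(T),\;y\vee\max_{s\in[t,T]}g(X^u_{t,x}(s))\Big)\Big]. \tag{1.2}$$

Such costs describe lookback options [1, 3] and reachable sets under state constraints. Bokanowski, Picarelli and Zidani [4] characterized $\vartheta$ by a Hamilton-Jacobi-Bellman equation with an oblique derivative condition. They approximated it by adding a projection step to the semi-Lagrangian scheme of [14, 6]. For time step $h$ and mesh sizes $\Delta x,\Delta y$, their Theorem 5.6 bounds the error by $C(h^{1/4}+|(\Delta x,\Delta y)|/h)$.

The exponent $1/4$ comes from Krylov's method of shaking the coefficients [12, 2]. To our knowledge it is still the best published two-sided exponent in this generality, even without the maximum [7, 9]. In the latter case Picarelli and Reisinger [16] improved one side to $(J-1)/(2J)$ by using $J$ Gauss-Hermite nodes. Convergence is known for the infinite horizon version of (1.2) [10] and for general oblique conditions [5]. Order $1/2$ has been obtained under stronger assumptions: by Xu and Yue [18] for oblique problems with a $C^3$ solution, and up to a logarithm by Song [17] for the nondegenerate one-dimensional $G$-heat equation.

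We prove that the scheme of [4], under the assumptions of [4], has error at most
$$C\big(h^{4/9}+|\Delta x|/\sqrt h+\Delta y\big).$$
After optimizing $h$, the order in the space step rises from $1/5$ to $8/17$. We also show that $h^{4/9}$ cannot be improved when the noise has at least two components and the state dimension is large. In particular, order $1/2$ is false in general.

The upper bound starts from Krylov's regularization, but estimates the consistency error on average along an optimal trajectory. There the derivatives of the regularized value function are almost martingales, and each is the volatility of the previous one. The first consequence of this structure is an $L^2$ bound on second derivatives, in the spirit of Evans' adjoint method [8]. We continue it to all orders, using the log-determinant barrier of interior point methods [15] to follow the changing directions of the diffusion. An iteration of Moser type then avoids any logarithmic loss. For the lower bound, the maximum cost acts as a state constraint which lets a few coordinates store a polynomial.

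Section 2 gives the setting and the results. Section 3 contains a consistency estimate and the martingale inequality, whose proof is in Appendix A. The error bounds are proved in Section 4 and their optimality in Section 5.

## 2. Formulation of the problem

### 2.1. Setting and preliminary results

Let $\mathcal B$ be a $p$-dimensional Brownian motion with respect to a given filtration, and $\mathcal U$ the set of progressively measurable processes with values in a compact subset $U$ of a Euclidean space. We assume:

**(H1)** $b$ and $\sigma$ are continuous and, for $\varphi\in\{b,\sigma\}$,
$$|\varphi|\le M,\qquad|\varphi(t,x,u)-\varphi(t',x',u)|\le M\big(|x-x'|+|t-t'|^{1/2}\big).$$

**(H2)** $\psi:\mathbb R^{d+1}\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R$ are $M$-Lipschitz.

These are the hypotheses of [4, Theorem 5.6]. We extend $b$ and $\sigma$ to all times by their values at $0$ and $T$. The quadrature rule is described by a random vector $\xi$.

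**(H3)** $\xi$ takes finitely many values in $\mathbb R^p$, and its moments of degree at most $m$ are those of a standard Gaussian vector, where $m\ge2$.

The *classical rule*, used in [4], is the uniform law on $\{\pm\sqrt p\,e_1,\dots,\pm\sqrt p\,e_p\}$. It satisfies (H3) with $m=3$.

Let $h=T/N\le1$ and $t_n=nh$. The **semi-discrete scheme** is $V^N(x,y)=\psi(x,y\vee g(x))$ and
$$V^n(x,y)=\min_{u\in U}\mathbb E\,V^{n+1}\big(x+hb(t_{n+1},x,u)+\sqrt h\,\sigma(t_{n+1},x,u)\xi,\;y\vee g(x)\big). \tag{2.1}$$

The **fully discrete scheme** defines $W^n$ on the grid $(x_i,y_j)=(i\Delta x,j\Delta y)$, with the same terminal values and two changes in (2.1). The function $V^{n+1}$ is replaced by the $P_1$ or multilinear interpolant of $W^{n+1}$ in $x$, and $g(x_i)$ is rounded up to $\Delta y\,\mathbb Z$.

Unless stated otherwise, $C$ depends only on $M,T,d,p,m$ and the law of $\xi$.

Take any discrete filtration $(\mathcal F_n)$ and adapted copies $\xi_n$ of $\xi$, with $\xi_{n+1}$ independent of $\mathcal F_n$. Write $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_n]$. For an adapted control $(u_n)$ put $X_{n_0}=x$, $Y_{n_0}=y\vee g(x)$ and
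$$X_{n+1}=X_n+hb(t_{n+1},X_n,u_n)+\sqrt h\,\sigma(t_{n+1},X_n,u_n)\xi_{n+1},\qquad Y_{n+1}=Y_n\vee g(X_{n+1}). \tag{2.2}$$
The following facts are standard.

**Lemma 2.1.** *Assume (H1)-(H2), and let $\xi$ satisfy (H3) or be standard Gaussian.*

*(a) $V^{n_0}(x,y)$ is the minimum of $\mathbb E\,\psi(X_N,Y_N)$ over adapted controls.*

*(b) Let $\tilde X$ start at $\tilde x$ and follow (2.2) with the same control and noise, except that $b,\sigma$ are perturbed by adapted terms bounded by $\epsilon$, and martingale differences bounded by $\epsilon\sqrt h$ are added. Then*
$$\mathbb E\max_n|X_n-\tilde X_n|^2\le C(|x-\tilde x|^2+\epsilon^2).$$
*Moreover $\mathbb E\max_{i\le l}|X_{n+i}-X_n|^2\le Clh$.*

*(c) The solutions of (2.1) with Gaussian $\xi$ and step $2^{-i}h$ converge pointwise to $\vartheta$ at the times $t_n$ as $i\to\infty$.*

*Proof.* Part (a) follows from backward induction and measurable selection, and (b) from the inequalities of Doob and Gronwall. In (c), the chain is the Euler approximation of (1.1) under a step control. Its distance to the diffusion, in $L^2$ of the supremum norm, tends to zero uniformly in the control. Step controls on the refined grids are dense in $\mathcal U$ for convergence in measure, and trajectories depend continuously on the control [11, Section 3.2]. $\square$

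### 2.2. Summary of the main results

Set
$$\gamma_m:=\frac{m-1}{2(m-1)+2^{2-m}},\qquad\text{so that}\quad\gamma_2=\frac13,\quad\gamma_3=\frac49,\quad\gamma_5=\frac{32}{65}.$$

**Theorem 2.2.** *Under (H1)-(H3), for every $n$,*
$$\|V^n-\vartheta(t_n,\cdot)\|_\infty\le Ch^{\gamma_m}, \tag{2.3}$$
$$\sup_{i,j}|W^n(x_i,y_j)-\vartheta(t_n,x_i,y_j)|\le C\Big(h^{\gamma_m}+\frac{|\Delta x|}{\sqrt h}+\Delta y\Big). \tag{2.4}$$

**Theorem 2.3.** *Assume (H3), and that some $a\in\mathbb C^p$ satisfies*
$$\textstyle\sum_k a_k^2=0,\qquad\mathbb E\,(a\cdot\xi)^{m+1}\ne0. \tag{2.5}$$
*Then there are a dimension $d$ depending only on $m$, a constant $c>0$, and a problem satisfying (H1)-(H2) with $T=1$, such that for all large $N$*
$$\sup_x\big(\vartheta(0,x,g(x))-V^0(x,g(x))\big)\ge c\,h^{\gamma_m}.$$
*In this problem $b=0$, $\sigma$ depends only on $u$, and $\psi(x,y)=\Psi(x)+Ly$ with $L>0$.*

The polynomials $(a\cdot x)^{m+1}$ with $\sum a_k^2=0$ span the homogeneous harmonic polynomials of degree $m+1$. So (2.5) says that the rule fails on one of these. For the classical rule with $p\ge2$, the vector $a=(1,\mathrm i,0,\dots,0)$ gives $\mathbb E(a\cdot\xi)^4=2p$, and the exact worst-case order is therefore $4/9$. We make no optimality claim for $p=1$ or for small $d$.

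## 3. Consistency and a martingale inequality

In this section and the next,
$$\varepsilon:=h^{\gamma_m},\qquad\delta:=h/\varepsilon^2,\qquad\kappa:=\delta^{(m-1)/2},\qquad\nu:=2^{-m}/(m-1).$$
The definition of $\gamma_m$ gives
$$\kappa=\varepsilon^{2^{1-m}},\qquad\kappa\le\sqrt\delta=\varepsilon^{2\nu}\le1. \tag{3.1}$$

We shall compare two *models*: the scheme itself, and (2.1) with Gaussian noise and a step $2^{-i}h\le\varepsilon^6$. We measure lengths in units of $\varepsilon$ and times in units of $\varepsilon^2$. The step then becomes $\tau=\delta$ in the first model, and some $\tau\le\varepsilon^4$ in the second.

### 3.1. Consistency

Fix a constant vector $\beta$ and a constant matrix $\sigma$, both bounded by $M$. Let
$$\nabla:=\sigma^{\mathsf T}D_x,\qquad\mathcal L:=\partial_t+\beta\cdot D_x+\tfrac12\nabla\cdot\nabla.$$
For $\theta\in\mathbb R^p$, put $\zeta=\theta\cdot\xi$ in the first model and $\zeta=\sqrt{\pi/2}\,|\theta|\operatorname{sgn}(\theta\cdot\xi)$ in the second. In both cases $\mathbb E\zeta=0$ and $\mathbb E\zeta\xi=\theta$. We keep $\theta$ in a fixed ball so small that $|\zeta|\le1$ and $|\sigma\theta|\le1$.

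For $z=(t,x)$ and $z^+=z+(\tau,\tau\beta+\sqrt\tau\sigma\xi)$ define
$$\mathcal GF(z):=\tau^{-1}\mathbb E[F(z^+)-F(z)],\qquad\mathcal HF(z):=\tau^{-1/2}\mathbb E[\zeta F(z^+)].$$
Multi-indices refer to $(t,x)$, and $[F]_c:=\max_{1\le|\alpha|\le c}\|\partial^\alpha F\|_\infty$.

**Lemma 3.1.** *There is an integer $c=c(m)$ such that, in both models and for smooth $F$, pointwise,*
$$|\mathcal GF-\mathcal LF|\le C\sum_{|\alpha|\le c}\big(\sqrt\delta\,|\mathcal L\partial^\alpha F|+\kappa|\nabla^{m+1}\partial^\alpha F|\big)+C\varepsilon^2[F]_c, \tag{3.2}$$
$$|\mathcal HF-\theta\cdot\nabla F|\le C\sum_{|\alpha|\le c}\big(|\mathcal L\partial^\alpha F|+\kappa|\nabla^{m}\partial^\alpha F|\big)+C\varepsilon^2[F]_c. \tag{3.3}$$

*Proof.* In the Gaussian model, Taylor's formula bounds both left sides by $C\sqrt\tau[F]_3\le C\varepsilon^2[F]_3$.

In the first model, (H3) gives
$$\mathbb Ee^{v\cdot\xi}=e^{|v|^2/2}(1+\varrho_0(v)),\qquad\mathbb E[\zeta e^{v\cdot\xi}]=e^{|v|^2/2}(\theta\cdot v+\varrho_1(v)),$$
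where the power series $\varrho_0$ and $\varrho_1$ have no terms of degree below $m+1$ and $m$ respectively. Let $z_s=z+(s^2,s^2\beta+s\sigma\xi)$. The formal Taylor series in $s$ of $\mathbb EF(z_s)$ and $\mathbb E[\zeta F(z_s)]$ are therefore
$$e^{s^2\mathcal L}\big(1+\varrho_0(s\nabla)\big)F(z)\qquad\text{and}\qquad e^{s^2\mathcal L}\big(s\,\theta\cdot\nabla+\varrho_1(s\nabla)\big)F(z).$$
By (3.1) we can choose $c=c(m)$ with $\delta^{(c-2)/2}\le\varepsilon^2$. Truncate both series with remainder $O(s^c[F]_c)$ and take $s=\sqrt\delta$.

Apart from $1+s^2\mathcal L$, each term of the first series contains either a factor $\mathcal L$ and at least four powers of $s$, or at least $m+1$ factors $s\nabla$. Division by $s^2$ gives (3.2). Apart from $s\,\theta\cdot\nabla$, each term of the second contains either $s^2\mathcal L$ or at least $m$ factors $s\nabla$. Division by $s$ gives (3.3). $\square$

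### 3.2. A martingale inequality

For a symmetric tensor $Z$, let $Zv$ denote its contraction with a vector $v$. Write $\Delta Z_n=Z_{n+1}-Z_n$.

**Theorem 3.2.** *Let $k\ge1$, $0<\tau\le1$, and let $(\mathcal F_n)_{0\le n\le N}$ be a filtration. Let $\zeta_n\in\mathbb R$ and $v_n\in\mathbb R^d$ be adapted and bounded by $1$. For $1\le j\le k+1$, let $Z^j_n$ be adapted symmetric $j$-tensors on $\mathbb R^d$, with $|Z^j_n|\le B$ for $j\le k$. Put*
$$e_n:=\mathbf 1_{v_n\ne0}\sum_{j\le k}\big|\tau^{-1/2}\mathbb E_n[\zeta_{n+1}\Delta Z^j_n]-Z^{j+1}_nv_n\big|,$$
$$S:=B+\mathbb E\sum_{n<N}\sum_{j\le k}|\mathbb E_n\Delta Z^j_n|,\qquad\Lambda:=\tau\,\mathbb E\sum_{n<N}e_n,\qquad\Theta:=\tau\,\mathbb E\sum_{n<N}\mathbf 1_{v_n\ne0}.$$
*Then, with $C$ depending only on $d$ and $k$,*
$$\tau\,\mathbb E\sum_{n<N}\big|Z^{k+1}_n[v_n,\dots,v_n]\big|\le C\Big((B\Theta)^{2^{-k}}S^{1-2^{-k}}+\Lambda\Big).$$

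Each additional order thus halves the exponent of the horizon $\Theta$, although the directions $v_n$ may change arbitrarily. The proof is in Appendix A.

## 4. Error bounds for the semi-Lagrangian scheme

### 4.1. The semi-discrete scheme

By Lemma 2.1(c), estimate (2.3) follows from the next proposition, whose constant does not depend on the step of the Gaussian model.

**Proposition 4.1.** *Assume (H1)-(H3). Let $V'$ and $V''$ be the values of the two models, in either order, at a point $(t_{n_0},x,y)$. Then $V''-V'\le C\varepsilon$.*

*Proof.* We may assume $V''\ge V'$. Primes indicate the model. Both steps satisfy $h',h''\le\varepsilon^2$.

*Step 1: shaking $b$, $\sigma$ and $g$.* Put $w(t,x,y)=\psi(x,y\vee g(x))$ for $t\ge T$. For $-1\le t<T$ define recursively
$$w(t,x,y)=\min\,\mathbb E\,w\big(t+h'',\;x+h''(b+e_1)+\sqrt{h''}(\sigma+e_2)\xi'',\;y\vee(g(x)+e_3)\big).$$
Here $b,\sigma$ are evaluated at $(t+h'',x,u)$, and the minimum is over $u\in U$ and $|e_1|,|e_2|,|e_3|\le3M\varepsilon$.

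The function $w$ is Borel and $M$-Lipschitz in $y$. Comparing chains with the same controls through Lemma 2.1(a),(b), we get $|w(t_{n_0},x,y\vee g(x))-V''|\le C\varepsilon$ and
$$|w(t,x,y)-w(\bar t,\bar x,y)|\le C\varepsilon\qquad\text{if }|t-\bar t|\le\varepsilon^2,\ |x-\bar x|\le\varepsilon. \tag{4.1}$$
For (4.1), note that the coefficients at corresponding steps differ by $O(\varepsilon)$ and the durations of the two chains by at most $2\varepsilon^2$.

Now let $\bar t\in[0,T]$, $\bar t-\varepsilon^2<t<\bar t$ and $|x-\bar x|<\varepsilon$. We claim:

**(i)** If $y\ge g(\bar x)$ and $\bar b,\bar\sigma$ are the coefficients at $(\bar t+h',\bar x,u)$, then
$$w(t,x,y)\le\mathbb E\,w(t+h'',x+h''\bar b+\sqrt{h''}\bar\sigma\xi'',y).$$

**(ii)** $w(t,x,\cdot)$ is nondecreasing on $(-\infty,g(\bar x)]$.

For (i), take $e_1=\bar b-b$, $e_2=\bar\sigma-\sigma$ and $e_3=g(\bar x)-g(x)$. For (ii), when $y\le g(\bar x)$ the possible values of $y\vee(g(x)+e_3)$ form the interval $[y\vee(g(x)-3M\varepsilon),\,g(x)+3M\varepsilon]$, which shrinks as $y$ increases.

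*Step 2: regularization.* Let $\mathcal O=(-1,0)\times\{|e|<1\}\subset\mathbb R^{1+d}$. For $\phi\in C_c^\infty(\mathcal O)$ and $z=(t,x)$ with $t\ge0$, set
$$w_\phi(z,y):=\varepsilon^{-1}\int w\big(\varepsilon^2(t+s),\varepsilon(x+e),y\big)\,\phi(s,e)\,ds\,de.$$
Choose nonzero $\mu_0,\mu_1,\ldots\in C_c^\infty(\mathcal O)$ with values in $[0,1]$ such that
$$\mu_{\ell+1}=1\text{ on }\operatorname{supp}\mu_\ell,\qquad\|\partial^\alpha\mu_\ell\|_\infty\le e^{C(1+\ell+|\alpha|)^2}.$$
For instance, mollify the indicator of the ball with centre $(-\frac12,0)$ and radius $\frac12-2^{-\ell-2}$ at scale $2^{-\ell-4}$, using the standard bump function, whose derivatives of order $j$ are at most $C^{j+1}(j!)^2$. Put
$$\mathcal W_r:=\{\partial^\alpha w_{\mu_\ell}:\ \ell+|\alpha|\le r\}.$$

From now on $C_r$ denotes constants bounded by $e^{C(1+r)^2}$, and $c$ denotes integers depending only on $m$. Both may grow from line to line. By (4.1), $[F]_c\le C_r$ for $F\in\mathcal W_r$.

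Let $(X_n,Y_n)$, $0\le n\le N'$, be an optimal chain for $V'$, reindexed to start at $0$, and let $b_n,\sigma_n$ be the coefficients it uses. Put
$$\tau=h'/\varepsilon^2,\qquad z_n=\big((t_{n_0}+nh')/\varepsilon^2,\ X_n/\varepsilon\big).$$
Let $\mathcal L_n,\nabla_n,\mathcal G'_n,\mathcal G''_n,\mathcal H'_n$ be the operators of Section 3.1 for $\beta=\varepsilon b_n$ and $\sigma=\sigma_n$. They act on $z$ and are always evaluated at $(z_n,Y_n)$. Define
$$J_nF:=F(z_{n+1},Y_{n+1})-F(z_{n+1},Y_n),$$
$$L_r:=\max_{F\in\mathcal W_r}\mathbb E\sum_n\big(\tau|\mathcal L_nF|+|J_nF|\big),\qquad\Gamma^j_r:=\max_{F\in\mathcal W_r}\mathbb E\sum_n\tau|\nabla_n^jF|,$$
$$E_r:=1+\sqrt\delta\,L_r+\kappa\Gamma^{m+1}_r,\qquad\Xi_r:=1+L_r+\kappa\Gamma_r^{m+1}+\kappa^2\Gamma_r^m.$$
These quantities are nondecreasing in $r$. We have $N'\tau\le T\varepsilon^{-2}$, $|J_nF|\le C_r(Y_{n+1}-Y_n)/\varepsilon$ and $\mathbb E(Y_{N'}-Y_0)\le C$. Hence
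$$\Xi_r\le C_r\varepsilon^{-2}. \tag{4.2}$$
Summing (3.2) gives, for $F\in\mathcal W_r$,
$$\mathbb E\sum_n\tau\big(|\mathcal G'_nF-\mathcal L_nF|+|\mathcal G''_nF-\mathcal L_nF|\big)\le C_rE_{r+c}. \tag{4.3}$$

*Step 3: use of optimality.* For $F=w_{\mu_\ell}$, Step 1 and the optimality of the chain give
$$\mathbb E\sum_n(\tau\mathcal G'_nF+J_nF)=\mathbb EF(z_{N'},Y_{N'})-F(z_0,Y_0)\le\frac{V'-V''}{\varepsilon}\int\mu_\ell+C.$$
With (4.3), this yields
$$\frac{V''-V'}{\varepsilon}\int\mu_\ell+\mathbb E\sum_n\big(\tau\mathcal G''_nw_{\mu_\ell}+J_nw_{\mu_\ell}\big)\le C_\ell E_{\ell+c}. \tag{4.4}$$

The linear functionals $\phi\mapsto\mathcal G''_nw_\phi$ and $\phi\mapsto J_nw_\phi$ are positive. For the first, use (i) and $Y_n\ge g(X_n)$. For the second, use (ii) and the fact that $Y_{n+1}>Y_n$ forces $Y_{n+1}=g(X_{n+1})$.

Since $|\partial^\alpha\mu_\ell|\le C_r\mu_{\ell+1}$, every $F=\partial^\alpha w_{\mu_\ell}\in\mathcal W_r$ therefore satisfies
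$$|\mathcal G''_nF|\le C_r\,\mathcal G''_nw_{\mu_{\ell+1}},\qquad|J_nF|\le C_r\,J_nw_{\mu_{\ell+1}}.$$
Together with (4.3), (4.4) and $V''\ge V'$, this proves
$$L_r\le C_rE_{r+c}. \tag{4.5}$$

*Step 4: the martingale inequality.* Fix $F\in\mathcal W_r$, $k\in\{m-1,m\}$ and $\theta$. Apply Theorem 3.2 to $Z^j_n=D_x^jF(z_n,Y_n)$ and $v_n=\sigma_n\theta$, with $\zeta_n$ built from $\xi'_n$ as in Section 3.1. We have
$$\mathbb E_n\Delta Z^j_n=\tau\,\mathcal G'_nD_x^jF+\mathbb E_nJ_nD_x^jF,$$
$$\tau^{-1/2}\mathbb E_n[\zeta_{n+1}\Delta Z^j_n]=\mathcal H'_nD_x^jF+\tau^{-1/2}\mathbb E_n[\zeta_{n+1}J_nD_x^jF].$$
By (4.3), (3.3) and $\tau\le1$,
$$B\le C_r,\qquad\Theta\le T\varepsilon^{-2},\qquad S\le C_r\Xi_{r+c},\qquad\Lambda\le C_r(\Xi_{r+c}+\kappa\Gamma^m_{r+c}).$$
Also $Z^{k+1}_n[v_n,\dots,v_n]=(\theta\cdot\nabla_n)^{k+1}F$, and by polarization finitely many fixed $\theta$ control $|\nabla_n^{k+1}F|$. Therefore
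$$\Gamma^{k+1}_r\le C_r\Big(\varepsilon^{-2^{1-k}}\,\Xi_{r+c}^{1-2^{-k}}+\Xi_{r+c}+\kappa\Gamma^m_{r+c}\Big). \tag{4.6}$$

*Step 5: iteration.* By (3.1) and (4.2),
$$\kappa\,\Xi_r\le\sqrt\delta\,\Xi_r\le C_r\Xi_r^{1-\nu}.$$
The power of $\varepsilon$ in (4.6) equals $\kappa^{-2}$ for $k=m-1$ and $\kappa^{-1}$ for $k=m$, and $\nu\le2^{-m}$. The case $k=m-1$ thus gives $\kappa^2\Gamma^m_r\le C_r\Xi_{r+c}^{1-\nu}$. Inserting this in the case $k=m$ gives $\kappa\Gamma_r^{m+1}\le C_r\Xi_{r+c}^{1-\nu}$. The same bound follows for $E_r$, and then for $L_r$ by (4.5). Hence
$$\Xi_r\le C_r\,\Xi_{r+c}^{1-\nu}\qquad\text{for all }r\ge0.$$
Iterating $n$ times and using (4.2),
$$\log\Xi_r\le C\sum_{i<n}(1-\nu)^i(1+r+ci)^2+(1-\nu)^n\log\big(C_{r+cn}\,\varepsilon^{-2}\big).$$
As $n\to\infty$, the series converges and the last term tends to zero. So each $\Xi_r$ is bounded independently of $h$. Now (4.4) with $\ell=0$ gives $V''-V'\le C\varepsilon$. $\square$

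### 4.2. The fully discrete scheme

*Proof of (2.4).* As in [13, 16], we read the interpolation weights as transition probabilities. Interpolating at $x$ amounts to moving to a random node, with mean $x$ and at distance at most $|\Delta x|$ from $x$. Realize these moves with additional independent uniform variables, included in the filtration.

Then $W$ is the value of a controlled chain $\tilde X$ that follows (2.2) with added martingale differences bounded by $|\Delta x|$, and whose running maximum is rounded by at most $\Delta y$. For any adapted control, Lemma 2.1(b) with $\epsilon=|\Delta x|/\sqrt h$ shows that the costs of $X$ and $\tilde X$ differ by at most $C(|\Delta x|/\sqrt h+\Delta y)$. The same holds for their minima, and (2.3) completes the proof. $\square$

## 5. Optimality of the error bounds

To prove Theorem 2.3, we build a set $\mathcal K$ and a function $\omega$ near it that is almost a martingale under every continuous control. The scheme will decrease $\omega$ without leaving $\mathcal K$.

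Multiply $a$ by a complex number so that $\mathbb E(a\cdot\xi)^{m+1}=-(m+1)!$. By (H3) and $\sum a_k^2=0$,
$$\mathbb E(a\cdot\xi)^l=0\qquad(1\le l\le m). \tag{5.1}$$

Let $K\ge1$ be a constant to be chosen. In this section $C$ depends only on $a$, $m$ and the law of $\xi$, and $h$ is small depending on $K$. Define $\varepsilon$ and $\delta=h/\varepsilon^2$ by
$$\delta^{(m-1)/2}=K\varepsilon^{2^{1-m}}.$$
Then $\varepsilon$ is a constant multiple of $h^{\gamma_m}$, and $\delta\to0$. After Brownian rescaling, the step is $\delta$ and the horizon is $\mathcal T=\varepsilon^{-2}$. Put $R=\mathcal T^{2^{-m}}$ and $\eta_j=\mathcal T^{2^{1-j}-1}$. Then, for $1\le j\le m$,
$$\delta^{(m-1)/2}=\frac KR,\qquad\eta_m=\frac{R^2}{\mathcal T},\qquad\eta_{m+1}=\frac R{\mathcal T},\qquad\mathcal T\eta_{j+1}^2=\eta_j,\qquad R\eta_{j+1}\le\eta_j. \tag{5.2}$$

### 5.1. The control problem

The state is $x=(z,q,s,r_0,r_1)\in\mathbb C\times\mathbb R\times\mathbb R\times\mathbb R^k\times\mathbb R^k$, with $k$ fixed below. There are three types of control, and coordinates not mentioned stay still:

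- **(A)** $dz=a\cdot d\mathcal B$ and $dq=\operatorname{Re}(\lambda\,a\cdot d\mathcal B)$, where $\lambda\in\mathbb C$, $|\lambda|\le1$;
- **(B)** one chosen coordinate of $(s,r_0,r_1)$ moves by $d\mathcal B^1$;
- **(C)** nothing moves.

Let $\mathcal P$ be the set of complex polynomials of degree at most $m+1$ whose coefficients have real and imaginary parts in $\mathcal T^{-m-3}\mathbb Z\cap[-\mathcal T^{m+3},\mathcal T^{m+3}]$. Its cardinality is at most a fixed power of $R$. So for some $k=k(m)$ there is a surjection
$$\pi:(\mathbb Z/\lceil R\rceil\mathbb Z)^k\to\mathcal P.$$
We call $r_0,r_1$ *registers*. If $|r-10n|_\infty<5$ with $n\in\mathbb Z^k$, put $F_r:=\pi(n\bmod\lceil R\rceil)$. If moreover $|r-10n|_\infty\le1$, we say that $r$ is *set* and *holds* $F_r$.

Fix a smooth $2$-periodic function $\chi:\mathbb R\to[0,1]$, equal to $0$ within distance $\frac14$ of the even integers and to $1$ within distance $\frac14$ of the odd ones. Define
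$$\omega(x):=\big(1-\chi(s/R)\big)\operatorname{Re}F_{r_0}(z)+\chi(s/R)\operatorname{Re}F_{r_1}(z)-q$$
wherever this makes sense, a term with zero weight being omitted.

Write $\|F\|_z:=\max_{j\ge0}|F^{(j)}(z)|$, so that $\|F\|_{z'}\le e^{|z-z'|}\|F\|_z$. Let $\mathcal K=\mathcal K_0\cup\mathcal K_1\cup\mathcal K_*$, where all three sets require $|\omega|\le K+2$ and, in addition:

- in $\mathcal K_i$, $\operatorname{dist}(s,R(2\mathbb Z+i))\le1$, the register $r_i$ is set, and $\|F'_{r_i}\|_z\le2$;
- in $\mathcal K_*$, both registers are set, $\|F'_{r_0}\|_z\le2$, $\|F'_{r_1}\|_z\le2$ and $\|F_{r_0}-F_{r_1}\|_z\le2\eta_m$.

On each ball of radius $3$ centred in $\mathcal K$, the function $\omega$ is defined, smooth, independent of $(r_0,r_1)$, and satisfies
$$|D\omega|\le C,\qquad|\partial_s^2\omega|\le C\eta_m/R^2=C/\mathcal T. \tag{5.3}$$
For centres in $\mathcal K_0\cup\mathcal K_1$ this uses that $\chi(s/R)$ is constant on the ball once $R\ge16$.

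On $\mathcal N=\{\operatorname{dist}(\cdot,\mathcal K)\le1\}$ we thus have $|\omega|\le H:=K+C$. Moreover $\omega$ is $(2H+C)$-Lipschitz on $\mathcal N$: use (5.3) for points less than $1$ apart, and the bound $H$ otherwise. Extend it to a function $\Psi$ on the whole space with the same two bounds, and set
$$g:=\min(1,\operatorname{dist}(\cdot,\mathcal K)),\qquad\psi(x,y):=\Psi(x)+2Hy.$$

Let $\hat F$ denote $F$ with its coefficients rounded to the nearest admissible values, and let $F^0(z)=\eta_{m+1}z^{m+1}/(m+1)!$. The initial state $x^0$ has $r_0$ holding $\hat F^0$ and all other coordinates zero. Thus $x^0\in\mathcal K_0$ and $\omega(x^0)=0$.

### 5.2. The two values

**Lemma 5.1.** *The continuous value at $(0,x^0,0)$ is at least $-C_1$, with $C_1$ independent of $K$.*

*Proof.* Fix a control. Let $\rho$ be the first time at which $g(X)=1$, capped at $\mathcal T$. If $\rho<\mathcal T$, the cost is at least $-H+2H\ge\omega(X(\rho))$. Otherwise it is at least $\Psi(X(\mathcal T))=\omega(X(\rho))$.

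Under (A) and (C) the drift of $\omega(X)$ vanishes, because $\omega+q$ is harmonic in $z$ and $\sum a_k^2=0$. Under (B) it is bounded by $C/\mathcal T$, by (5.3). Itô's formula gives $\mathbb E\,\omega(X(\rho))\ge-C$. $\square$

**Lemma 5.2.** *For small $h$, the value of the scheme at $(0,x^0,0)$ is at most $2-c_0K/4$, with $c_0>0$ independent of $K$.*

*Proof. Step 1: the strategy.* The controller remembers a polynomial $F$, initially $F^0$. Let $c_0\in(0,\frac12]$. She performs $n_1=\lfloor c_0\mathcal T/R^2\rfloor$ rounds, each in two stages.

In the first stage she makes $\lceil R^2/\delta\rceil$ steps of type (A), with $\lambda=F'(z)$.

In the second stage $z$ and $q$ are frozen. She subtracts from $F$ the polynomial
$$G:=\sum_{j=2}^m\frac{\eta_m}{\eta_j}\,F^{(j)}(z)\,\frac{(\,\cdot-z)^j}{j!}$$
in $\lceil\|G\|_z/\eta_m\rceil$ equal instalments.

An instalment $F\to F^+$ starts in some $\mathcal K_i$, with $r_i$ holding $\hat F$. Using (B), she moves the coordinates of $r_{1-i}$ one after another until this register holds $\hat F^+$. She then moves $s$ until it is within $1$ of $R(2\mathbb Z+1-i)$. Each of these $k+1$ moves is a centred random walk with steps smaller than $1$, run until it enters a periodic union of intervals of length $2$, with period $O(R)$. So an instalment has conditional expected duration at most $CR^2$.

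Let $t_A$ be the time spent so far on steps of type (A), and put
$$\mathsf M:=\operatorname{Re}F(z)-q+Kt_A/\mathcal T.$$
She switches to (C) for good when all rounds are finished, or as soon as one of the conditions
$$|z|\le\mathcal T,\qquad\|F'\|_z\le1,\qquad|\mathsf M|\le\tfrac12 \tag{5.4}$$
fails. In particular $|\lambda|\le1$ whenever (A) is used.

*Step 2: the chain stays in $\mathcal K$.* Instalments preserve $F(z)$ and do not increase any $|F^{(j)}(z)|$. A step of type (A) moves $z$, $q$ and $F(z)$ by $O(\sqrt\delta)$. Hence, for small $h$, at all times
$$|z|\le\mathcal T+1,\qquad\|F'\|_z\le\tfrac32,\qquad|\mathsf M|\le1,\qquad|F(z)|\le C\mathcal T/\sqrt\delta\le C\mathcal T^2.$$
The coefficients of $F$ are therefore $O(\mathcal T^{m+1})$, and $\|\hat F-F\|_z\le C\mathcal T^{-2}\le\eta_m/2$. This gives $\|\hat F'\|_z\le2$ and $\|\hat F^+-\hat F\|_z\le2\eta_m$, as well as
$$|\omega+Kt_A/\mathcal T|\le2. \tag{5.5}$$
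Since $t_A\le\mathcal T$, the chain never leaves $\mathcal K$. Its cost is the final value of $\omega$.

*Step 3: moment estimates.* Consider the process $(z,q,F)$ run through all $n_1$ rounds, ignoring the registers, the horizon and (5.4). We may drive it by a separate i.i.d. sequence, from which the chain draws its steps of type (A). The two then agree until the chain stops.

Let $Z_j=F^{(j)}(z)$, so that $Z_{m+1}\equiv\eta_{m+1}$ and $Z_1,\dots,Z_m$ start at $0$. We claim that at all times
$$\mathbb E|Z_j|^2\le C\eta_j^2\qquad(2\le j\le m+1). \tag{5.6}$$
Let $1\le j\le m$ and suppose (5.6) known for larger indices. During a first stage, $Z_j$ is a martingale by (5.1). Its increment since the start of the round is $\sum_{l\ge1}Z_{j+l}\Delta^l/l!$. Here the $Z_{j+l}$ are taken at the start of the round, and the displacement $\Delta$ of $z$ is independent of them, with $\mathbb E|\Delta|^{2l}\le CR^{2l}$. By (5.2), this increment has second moment at most
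$$C\eta_{j+1}^2R^2=C\eta_j\eta_m. \tag{5.7}$$
For $j\ge2$, the second stage multiplies $Z_j$ by $1-\eta_m/\eta_j$. Summing a geometric series gives (5.6) for $j$, so the claim follows by downward induction.

Now stop $Z_j$ when its modulus first exceeds $1$. Second stages do not increase $|Z_j|$, so (5.7) gives
$$\mathbb P(\max|Z_j|>1)\le Cn_1\eta_j\eta_m\le Cc_0\qquad(1\le j\le m).$$
Doob's inequality gives $\mathbb P(\max|z|>\mathcal T)\le C/\mathcal T$.

A step of type (A) changes $\operatorname{Re}F(z)-q$ by
$$\operatorname{Re}\sum_{l=2}^{m+1}Z_l\,\frac{(\sqrt\delta\,a\cdot\xi)^l}{l!}.$$
By (5.1) and (5.2), its conditional mean is $-\eta_{m+1}\delta^{(m+1)/2}=-K\delta/\mathcal T$. By (5.6), its second moment is at most $C\delta^2\eta_2^2=C\delta^2/\mathcal T$. There are at most $\mathcal T/\delta$ such steps. Hence $\mathsf M$ is a martingale and $\mathbb P(\max|\mathsf M|>\frac12)\le C\delta$.

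Finally, (5.6) gives $\mathbb E\|G\|_z\le C\eta_m$. The expected number of instalments is thus at most $Cn_1$, and the expected duration of the strategy is at most $Cn_1R^2\le Cc_0\mathcal T$.

*Step 4: conclusion.* With probability at least $1-Cc_0-o(1)$, all rounds are finished by time $\mathcal T$. Fix $c_0$ so that this is at least $\frac12$ for small $h$. On this event $t_A\ge c_0\mathcal T/2$ at the final time. By (5.5), the expected cost is at most $2-c_0K/4$. $\square$

*Proof of Theorem 2.3.* Fix $K\ge1$ with $2-c_0K/4\le-C_1-1$. Denote by $g_N,\Psi_N$ the functions built for $h=1/N$, where $N\ge N_0$. In the original units they become $\varepsilon g_N(\cdot/\varepsilon)$ and $\varepsilon\Psi_N(\cdot/\varepsilon)$, which are bounded and Lipschitz uniformly in $N$. By Lemmas 5.1 and 5.2, the two values at $\varepsilon x^0$ differ by at least $\varepsilon=c\,h^{\gamma_m}$.

The dynamics and the coefficient $L=2H$ do not depend on $N$. Add one coordinate $\ell$ that never moves. Use the $N$-th pair of functions at $\ell=N$, interpolate linearly in $\ell$, and extend constantly for $\ell\le N_0$. The resulting problem satisfies (H1)-(H2) and has the stated error for every $N\ge N_0$. $\square$

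*Remark 5.3.* The space terms of (2.4) cannot be improved uniformly in the data either. Take the classical rule with $d=p=1$ and $b=0$.

- Let $\Delta x\le\sqrt h$, $\sigma=\Delta x/(2\sqrt h)$, $g=0$ and $\psi=|x|$. The interpolated chain has variance $\Delta x^2/2$ per step, against $\Delta x^2/4$ for the diffusion. By the central limit theorem, the error at the origin is at least $c\,\Delta x/\sqrt h$ for large $N$.
- Let $\sigma=0$, $g\equiv\Delta y/2$ and $\psi=y$. The error at $y=0$ is $\Delta y/2$.

## Appendix A. Proof of the martingale inequality

For a symmetric matrix $A$, here $|A|=(A^2)^{1/2}$ and $\|A\|$ is the operator norm. Constants depend only on $d$ and $k$.

**Lemma A.1.** *For $\eta>0$ and symmetric $A$, let*
$$\Phi(A):=\max_{-I<P<I}\big\{\operatorname{tr}(PA)+\eta\log\det(I-P^2)\big\},$$
*and let $P_A$ be the maximizer. Then $0\le\Phi(A)\le\operatorname{tr}|A|$. For symmetric $H$, put $G=\eta I+|A|$ and $r=\|G^{-1/2}HG^{-1/2}\|$. Then*
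$$\Phi(A+H)-\Phi(A)-\operatorname{tr}(P_AH)\ge\frac{\eta r}{64}\,\mathbf 1_{r>1/2}.$$

*Proof.* The bounds on $\Phi$ are clear. The objective is strictly concave, and its critical point satisfies
$$A=\eta\big[(I-P_A)^{-1}-(I+P_A)^{-1}\big].$$
So $P_A=A(\eta+\sqrt{\eta^2+A^2})^{-1}$, which gives $(I\pm P_A)^{-1}\le2G/\eta$.

Choose a unit vector $\theta$ such that $u=\sqrt\eta\,G^{-1/2}\theta$ satisfies $|u^{\mathsf T}Hu|=\eta r$. Put $q_\pm=u^{\mathsf T}(I\pm P_A)^{-1}u\le2$, so that $u^{\mathsf T}Au=\eta(q_--q_+)$. For $|t|\le\frac14$, the matrix $P=P_A+tuu^{\mathsf T}$ is admissible, and
$$\log\det(I\pm P)-\log\det(I\pm P_A)=\log(1\pm tq_\pm)\ge\pm tq_\pm-4t^2.$$
Testing $\Phi(A+H)$ with this $P$ gives
$$\Phi(A+H)-\Phi(A)-\operatorname{tr}(P_AH)\ge t\,u^{\mathsf T}Hu-8\eta t^2.$$
Take $t=0$ if $r\le\frac12$, and $t=\pm\frac1{32}$ otherwise. $\square$

*Proof of Theorem 3.2. Step 1: the case $k=1$.* For $j\le k$, expanding $|Z^j_{n+1}|^2$ and summing gives $\sum_n\mathbb E|\Delta Z^j_n|^2\le2BS$. Hence $H^j_n:=\tau^{-1/2}\mathbb E_n[\zeta_{n+1}\Delta Z^j_n]$ satisfies
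$$\tau\,\mathbb E\sum_n|H^j_n|^2\le2BS. \tag{A.1}$$
For $k=1$ the theorem follows by the Cauchy-Schwarz inequality. Now let $k\ge2$, assume the theorem for $k-1$, and put $a=2^{1-k}$.

*Step 2: dyadic decomposition.* The term to be estimated at time $n$ is at most $\lambda_n:=\sum_{j\le k}|Z^{j+1}_nv_n|$. Times with $\lambda_n\le2e_n$ contribute at most $2\Lambda$. For $\eta\in2^{\mathbb Z}$ let
$$I_\eta:=\{n<N:\ \eta/2<\lambda_n\le\eta,\ \lambda_n>2e_n\},\qquad\Theta_\eta:=\tau\,\mathbb E\,\#I_\eta,\qquad\Lambda_\eta:=\tau\,\mathbb E\sum_{n\in I_\eta}e_n.$$
On $I_\eta$ we have $\sum_j|H^j_n|\ge\eta/4$. So (A.1) gives
$$\eta\Theta_\eta\le\min(\eta\Theta,\ CBS/\eta). \tag{A.2}$$
Summing two geometric series, $\sum_\eta(\eta\Theta_\eta)^a\le C(BS\Theta)^{a/2}$. It therefore suffices to prove
$$\tau\,\mathbb E\sum_{n\in I_\eta}\big|Z_n^{k+1}[v_n,\dots,v_n]\big|\le C\big((\eta\Theta_\eta)^aS^{1-a}+\Lambda_\eta\big). \tag{A.3}$$
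The left side is at most $\eta\Theta_\eta$, so (A.3) holds if $\eta\Theta_\eta\le S$. We may thus assume $S<\eta\Theta_\eta$. Then (A.2) gives $\eta\le CB\le CS$.

*Step 3: decomposition in time.* Let $A^1_n,\dots,A^q_n$ be the symmetric $d\times d$ matrices obtained from the tensors $Z^j_n$, $2\le j\le k$, by inserting coordinate vectors in all slots but two. Let $A_n$ be the block diagonal matrix that they form.

Put $\rho_0=0$. If $\rho_i<\infty$, let $G_i=\eta I+|A_{\rho_i}|$, with blocks $G_i^\alpha$, and let $\rho_{i+1}$ be the first $n\in(\rho_i,N]$ at which
$$\|G_i^{-1/2}(A_n-A_{\rho_i})G_i^{-1/2}\|>\tfrac12.$$
Let $r_i$ be this norm at time $\rho_{i+1}$. If there is no such time, put $\rho_{i+1}=\infty$ and $r_i=0$.

Apply Lemma A.1 between $\rho_i$ and $\rho_{i+1}\wedge N$, sum over $i$ and take expectations. The matrices $P_{A_{\rho_i}}$ are adapted and of norm at most $1$, so the linear terms contribute at most $CS$. Also $0\le\Phi(A_n)\le CB$. Hence $\eta\,\mathbb E\sum_ir_i\le CS$. The number of intervals is at most $1+2\sum_ir_i$, and $\eta\le CS$. Therefore
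$$\eta\,\mathbb E\sum_{i:\,\rho_i<\infty}(1+r_i)\le CS. \tag{A.4}$$

*Step 4: a change of coordinates on each interval.* Let $n\in I_\eta\cap[\rho_i,\rho_{i+1})$ and $v=v_n$. The matrix $\Sigma=\operatorname{sgn}A^\alpha_{\rho_i}$ commutes with $G^\alpha_i$, and $|A^\alpha_nv|\le\lambda_n\le\eta$. Thus
$$v^{\mathsf T}G_i^\alpha v\le\eta+(\Sigma v)^{\mathsf T}A^\alpha_nv-(\Sigma v)^{\mathsf T}(A^\alpha_n-A^\alpha_{\rho_i})v\le2\eta+\tfrac12v^{\mathsf T}G^\alpha_iv,$$
that is, $v^{\mathsf T}G_i^\alpha v\le4\eta$. The $\mathcal F_{\rho_i}$-measurable matrix
$$Q:=2\sqrt{q\eta}\,\Big(\sum_\alpha G^\alpha_i\Big)^{-1/2}$$
consequently satisfies
$$\|Q\|\le2,\qquad QG^\alpha_iQ\le4q\eta I,\qquad|Q^{-1}v_n|\le1\ \text{ on }I_\eta\cap[\rho_i,\rho_{i+1}).$$

Put $\tilde v_n=Q^{-1}v_n$ on this set of times, and $\tilde v_n=0$ elsewhere. Fix a coordinate vector $f$ and define, for $1\le j\le k$ and $n\ge\rho_i$,
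$$\tilde Z^j_n:=Z^{j+1}_{n\wedge(\rho_{i+1}-1)}[Qf,Q\,\cdot\,,\dots,Q\,\cdot\,].$$
These are adapted symmetric $j$-tensors. For $j\le k-1$, the definition of $\rho_{i+1}$ and the bounds on $Q$ give $|\tilde Z^j_n|\le C\eta$. For the same $j$, their increments on the interval are those of $Z^{j+1}[Qf,Q\,\cdot\,,\dots,Q\,\cdot\,]$, except that the increment arriving at $\rho_{i+1}$ has been removed. The removed increment has norm at most $C\eta r_i$.

*Step 5: induction.* For each $i$ and $n_0$ with $\pi_{i,n_0}:=\mathbb P(\rho_i=n_0)>0$, apply the theorem with index $k-1$ to $(\tilde Z,\tilde v)$, from time $n_0$, under $\mathbb P(\,\cdot\,|\rho_i=n_0)$, with $C\eta$ in place of $B$. Denote the resulting quantities by $S_{i,n_0}$, $\Lambda_{i,n_0}$ and $\Theta_{i,n_0}$.

The removed increment adds at most $C\eta\,\mathbb E[r_i|\rho_i=n_0]$ to $S_{i,n_0}$, and at most $\sqrt\tau$ times as much to $\Lambda_{i,n_0}$. So (A.4) gives
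$$\sum\pi_{i,n_0}S_{i,n_0}\le CS,\qquad\sum\pi_{i,n_0}\Lambda_{i,n_0}\le C(\Lambda_\eta+S),\qquad\sum\pi_{i,n_0}\Theta_{i,n_0}=\Theta_\eta.$$
On $I_\eta\cap[\rho_i,\rho_{i+1})$, the term $|Z^{k+1}_n[v_n,\dots,v_n]|$ is at most the sum over $f$ of $|\tilde Z^k_n[\tilde v_n,\dots,\tilde v_n]|$. Summing over $f,i,n_0$ and using Hölder's inequality, we bound the left side of (A.3) by
$$C\big((\eta\Theta_\eta)^aS^{1-a}+\Lambda_\eta+S\big).$$
Since $S<\eta\Theta_\eta$, the last term is dominated by the first. This proves (A.3). $\square$
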